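# Semidefinite Rounding and Small-Set Expansion Hardness for Boolean Problems with a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ Boolean variables, weighted constraints from a fixed family, and an integer $k=\sigma n$, we wish to set exactly $k$ variables to one so as to maximize the weight of the satisfied constraints. We round the semidefinite programming (SDP) relaxation of Han, Ye and Zhang, supplemented by non-negativity and local consistency constraints. As $\sigma\to0$, the guaranteed ratio is of order $1$, $\sigma^a$ or $\sigma^a\log(1/\sigma)$, according to an explicit rule. Assume the Small-Set Expansion Hypothesis. Then this order is best possible for every family, and whenever it tends to zero the ratio of the algorithm is optimal up to a factor $1+o(1)$. Under the same hypothesis we give explicit hardness bounds for Dense-Subgraph and Max-Not-Cut at every fixed rational density, for example $0.914$ at $k=n/2$. The exact threshold at a fixed density is not determined.

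**Key words.** Cardinality constraint, constraint satisfaction, Dense-$k$-Subgraph, Max-Not-Cut, performance ratio, semidefinite programming, small-set expansion.

# 1 Introduction

Fix $r\ge2$. A *predicate* $\psi$ is a non-empty collection of subsets of $[r]=\{1,\dots,r\}$, and $\Psi$ denotes a fixed family of predicates. An instance of MAX-CSP$(\Psi,\sigma)$ has $n$ variables, an integer $k=\sigma n$, and constraints $e=(i_1,\dots,i_r)$ on distinct variables. Each constraint has a predicate $\psi_e\in\Psi$ and a weight $w_e\ge0$, with $\sum_e w_e=1$. The *pattern* of a set $S$ of variables on $e$ is $\{j:i_j\in S\}$, and $e$ is satisfied if its pattern belongs to $\psi_e$. We maximize the satisfied weight $w(S)$ subject to $|S|=k$. For $r=2$ this includes Dense-$k$-Subgraph (DSP), and Max-Cut (MC), Max-Not-Cut (MNC) and Max-Vertex-Cover (MVC) with size $k$.

Feige and Langberg [6] and Han, Ye and Zhang [10] studied how the performance ratio for these four problems depends on $\sigma$. The method of [10] solves an SDP relaxation with two size constraints, mixes the solution with a fixed matrix, rounds with a Gaussian vector, and adjusts the size. Raghavendra and Tan [19] obtained better ratios from the Lasserre hierarchy; see also [1, 20]. Austrin and Stanković [2] gave Unique Games hardness bounds for MC and MVC that agree numerically with the ratios of [19].

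Without the size requirement, Raghavendra [15] proved under the Unique Games Conjecture that a basic SDP relaxation is optimal for every family of predicates. The corresponding question with a size requirement is open [4, 9]. The closest results are due to Ghoshal and Lee, and both assume the Small-Set Expansion Hypothesis (SSEH) of [17]. In [8] they found the order of the best ratio in a different model, where the size is only bounded from above and a single variable may have large weight. In particular, they obtained the order $\sigma^{r-1}\log(1/\sigma)$ for the hypergraph version of DSP. In [9] they treated the present model, and converted integrality gaps for many rounds of the Lasserre hierarchy into hardness, with a loss of $O(\log^2(1/\sigma))$. They asked whether gaps of the basic relaxation can be converted as well, and expected that a lossless conversion would need the hierarchy [9, Remark 1.3].

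Our main result is that, in the limit $\sigma\to0$, the basic relaxation admits a lossless conversion for every family whose ratio tends to zero. Call $(\psi,Y)$ a *critical pair* if $\psi\in\Psi$, the set $Y$ is an inclusion-minimal member of $\psi$, and $|Y|\ge2$. We give a randomized rounding algorithm, polynomial for each fixed $\sigma$, whose ratio $R(\sigma)$ against the SDP value has the following properties as $\sigma\to0$.

- If there is no critical pair, then $R(\sigma)=\Omega(1)$. This is the criterion found in [8] for their model.
- Otherwise $R(\sigma)=\Omega(\omega(\sigma))$, for an explicit function $\omega$ of order $\sigma^a$ or $\sigma^a\log(1/\sigma)$ with $a>0$. Under SSEH, a ratio $C\omega(\sigma)$ is NP-hard for some constant $C$ (Theorem 1). The exponent $a$ can be fractional.
- If there is a critical pair, then under SSEH even the ratio $(1+o(1))R(\sigma)$ is NP-hard (Theorem 2).

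Of the four graph problems, only DSP has a critical pair. The reduction also applies at fixed density, where it gives explicit bounds for both DSP and MNC under SSEH (Theorem 3). For DSP they are $0.754$ at $k=n/5$, $0.881$ at $k=2n/5$ and $0.914$ at $k=n/2$. For MNC at $k=n/2$ the bound is $0.914$, while the ratio $0.8776$ is achievable [20]. A proof of the Unique Games Conjecture has recently been announced [14], but SSEH is not known to follow from it.

Like the reductions of [17, 18, 9], ours uses unordered tuples of vertices with some entries erased. In [9] the erasures are an addition to the long code, and the correlation they create causes the logarithmic loss. Here there are no separate long-code bits: the local distribution of the SDP solution itself decides which entries are erased. A planted small set then sees a Poisson process. In the absence of such a set, every solution behaves like a Gaussian rounding with the same correlations.

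Sections 2 and 3 present and analyze the algorithm, and Section 4 contains the reduction. Sections 5, 6 and 7 prove the three theorems.

# 2 SDP Relaxation and Rounding Method

The density $\sigma$ is a fixed rational number. Except in Sections 4 and 7, it is small in terms of $\Psi$, and the symbols $O,\Omega,o$ refer to $\sigma\to0$, uniformly over instances. We assume $k\ge1/\sigma$, since the other instances have a bounded number of variables. As usual, we ignore arbitrarily small numerical errors.

The relaxation has a vector $b$, a symmetric matrix $X$, and a probability distribution $\theta_e$ on subsets of $[r]$ for each constraint:

$$
\begin{array}{rll}
w^{SDP}:=&\text{Maximize}&\sum_e w_e\,\theta_e(\psi_e)\\[2pt]
&\text{subject to}&\sum_i b_i=k,\qquad \sum_{i,j}X_{ij}=k^2,\\[2pt]
&&X_{ii}=b_i,\qquad X_{ij}\ge0,\\[2pt]
&&\theta_e\{Y:\ j,l\in Y\}=X_{i_ji_l}\quad\text{for all }e\text{ and }j,l\in[r],\\[2pt]
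&&\begin{pmatrix}1&b^T\\ b&X\end{pmatrix}\succeq0 .
\end{array}\tag{1}
$$

For $r=2$ this is the relaxation of [10] in $0/1$ coordinates, with triangle inequalities involving the reference variable. The quadratic form of the last matrix vanishes at $(k,-1,\dots,-1)$, so this vector is in its kernel. Hence $\sum_jX_{ij}=kb_i$ for every $i$.

Put
$$L=\ln(1/\sigma),\qquad \epsilon=L^{-1/4},\qquad \beta=\exp(-\sqrt L).$$
Let $\Lambda$ be the set of powers of $1-\epsilon$ in $[\epsilon\sigma/2,1]$. Its members are called *types*, and $|\Lambda|=O(L^{5/4})$.

We smooth an optimal solution as follows. First mix it, with weight $\epsilon$, with the solution given by a uniformly random $k$-set. We keep the notation $b,X,\theta_e$, so now $b_i\ge\epsilon\sigma$. Let $\lambda_i$ be the largest type not exceeding $(1-\epsilon)b_i$, and let $h_i=\lambda_i/b_i\in[(1-\epsilon)^2,1-\epsilon]$. Let $\nu_e$ be the law of a set drawn from $\theta_e$ after each element $j$ is retained independently with probability $h_{i_j}$. Finally, let
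$$Q_{ii}=1,\qquad Q_{ij}=\frac{h_ih_jX_{ij}}{\sqrt{\lambda_i\lambda_j}}\quad(i\ne j).$$
Then $0\le Q_{ij}\le1-\epsilon$ for $i\neq j$, and
$$\sum_i\lambda_i\le k,\qquad \sum_ew_e\nu_e(\psi_e)\ge(1-\epsilon)^{2r+1}w^{SDP},\qquad \epsilon I\preceq Q\preceq kI.\tag{2}$$
For the lower bound on $Q$, note that $Q-\mathrm{diag}(1-h_i)$ is a diagonal rescaling of $X$. For the upper bound, $\sum_{j\ne i}X_{ij}=(k-1)b_i$ gives $\sum_jQ_{ij}\sqrt{\lambda_j}\le k\sqrt{\lambda_i}$, and $Q$ has non-negative entries.

A *scheme* $F$ consists of a dimension $d$ and measurable functions $F_\lambda:\mathbb R^d\to[0,1]$, one for each type. We write $t_\lambda$ for the standard Gaussian mean of $F_\lambda$, and $t_i=t_{\lambda_i}$. To apply $F$, draw centered Gaussian vectors $G_1,\dots,G_n\in\mathbb R^d$ with joint covariance $Q\otimes I_d$. Then put each $i$ in $S$ independently with probability $F_{\lambda_i}(G_i)$. Let $V(F)=\mathrm E[w(S)]$.

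As in the universal roundings of [15, 16], finitely many schemes suffice.

**Lemma 1** *(a) Let $c>0$. On the $r\times r$ correlation matrices that are $\succeq cI$, the probability of each pattern is a Lipschitz function of the matrix, with a constant independent of $d$ and $F$.*

*(b) There is a finite list $\mathcal L$ of schemes, depending only on $\sigma$ and $r$, such that every scheme $F$ has an $F'\in\mathcal L$ with $|t_\lambda-t'_\lambda|\le\sigma^{3r}$ for all types and $|V(F)-V(F')|\le\sigma^{3r}$ on all instances.*

**Proof.** A pattern probability has the form $\mathrm E\prod_jf_j(G_j)$ with $0\le f_j\le1$. Split off from each $G_j$ an independent Gaussian vector of covariance $(c/2)I_d$, and average $f_j$ over it. The averaged functions $\tilde f_j$ are smooth and satisfy $\|\nabla\tilde f_j\|\le\sqrt{2/c}$. By Gaussian interpolation, the derivative with respect to the $(j,l)$ correlation is
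$$\mathrm E\Big[\langle\nabla\tilde f_j,\nabla\tilde f_l\rangle\prod_{m\ne j,l}\tilde f_m\Big],$$
which is at most $2/c$ in absolute value. This proves (a).

There are finitely many tuples of types. Part (b) therefore follows from (a) with $c=\epsilon$ and the Arzelà–Ascoli theorem. ■

**Algorithm SDP-CSP**

**1. SDP Solving.** Solve (1) and smooth the solution.

Repeat the next two steps $\lceil\sigma^{-5r}\rceil$ times for each scheme in $\mathcal L$, and output the best set found.

**2. Randomized Rounding.** Apply the scheme to obtain $S$.

**3. Size Adjusting.** Delete or add uniformly random variables to obtain a set $\tilde S$ of size $k$. ■

Let $w^{ALG}$ be the expected value of the output. Let $R(\sigma)$ be the infimum of $w^{ALG}/w^{SDP}$ over all instances.

# 3 Analysis of the SDP-CSP Algorithm

We use the following form of the Brascamp–Lieb inequality, due to Chen, Dafnis and Paouris [5, Theorem 1]. Let $W_1,\dots,W_m$ be centered, jointly Gaussian vectors with block covariance matrix $T$. If $T\preceq p\cdot\mathrm{diag}(T_{11},\dots,T_{mm})$, then for non-negative functions $f_i$,
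$$\mathrm E\prod_if_i(W_i)\le\prod_i\big(\mathrm E f_i(W_i)^p\big)^{1/p}.\tag{3}$$

The loss in Step 3 is measured by
$$\Xi=\max\{1,|S|/k\}^r .$$

**Lemma 2** *For every $S$, $\ \mathrm E[w(\tilde S)\mid S]\ge(1-r^2\sigma)\,w(S)/\Xi$.*

**Proof.** If $|S|\ge k$, a given pattern is preserved with probability at least $((k-r)/|S|)^r$, and $k\ge1/\sigma$. If $|S|<k$, each variable outside $S$ is added with probability at most $\sigma$. ■

**Lemma 3** *If a scheme has $\sum_it_i\le3k$, then $\mathrm E\,\Xi=O(1)$. If moreover $\sum_it_i\le(1+O(\epsilon))k$ and all $t_i\le2\sqrt\beta$, then $\mathrm E\,\Xi=1+o(1)$.*

**Proof.** Write $F_i=F_{\lambda_i}$. Apply (3) with $p=k$ to the functions $f_i=1+(\exp(1/k)-1)F_i$. Convexity gives $f_i^k\le1+2F_i$, so
$$\mathrm E\exp(|S|/k)\le\prod_i(1+2t_i)^{1/k}\le\exp(6).\tag{4}$$
This proves the first claim.

For the second, let $F_i^{(m)}$ be the Hermite component of degree $m$, and put $u_i^2=\sum_m(1-\epsilon)^m\|F_i^{(m)}\|_2^2$. This is $\mathrm E[F_i(G)F_i(G')]$ for $(1-\epsilon)$-correlated vectors $G,G'$. Thus (3) gives $u_i^2\le t_i^{2/(2-\epsilon)}\le t_i^{1+\epsilon/2}$. For $i\ne j$ we have $0\le Q_{ij}\le1-\epsilon$, and hence
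$$\mathrm{Cov}\big(F_i(G_i),F_j(G_j)\big)=\sum_{m\ge1}Q_{ij}^m\langle F_i^{(m)},F_j^{(m)}\rangle\le2Q_{ij}u_iu_j .$$
Using $Q\preceq kI$ once more,
$$\mathrm{Var}\,|S|\le3k+2k\sum_it_i^{1+\epsilon/2}=3k+O(k^2\beta^{\epsilon/4})=o(k^2).$$
So $\Xi\to1$ in probability, and (4) provides uniform integrability. ■

This lemma takes the place of conditioning in the Lasserre hierarchy.

**Proposition 1** *We have $w^{ALG}=\Omega(\sigma^r)$. Furthermore, for any scheme $F$:*

*(a) if $\sum_it_i\le2k$, then $w^{ALG}=\Omega(V(F))$;*

*(b) if $\sum_it_i\le(1+O(\epsilon))k$ and all $t_i\le\sqrt\beta$, then $w^{ALG}\ge(1-o(1))V(F)$.*

**Proof.** Replace $F$ by its approximation $F'\in\mathcal L$, to which Lemma 3 applies. Suppose first that $V=V(F')\ge\sigma^{2r}$. Following Frieze and Jerrum [7], consider the auxiliary random variable
$$z=w(S)-(1-\epsilon)V\,\Xi/\mathrm E\,\Xi .$$
It is at most $1$ and has mean $\epsilon V$, so $\Pr(z\ge0)\ge\epsilon V$. When $z\ge0$, Lemma 2 gives
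$$\mathrm E[w(\tilde S)\mid S]\ge m:=(1-r^2\sigma)(1-\epsilon)V/\mathrm E\,\Xi ,$$
and then $w(\tilde S)\ge(1-\epsilon)m$ with conditional probability at least $\epsilon m$. One repetition therefore reaches $(1-\epsilon)m$ with probability $\Omega(\epsilon^2\sigma^{4r})$. It follows that $w^{ALG}\ge(1-o(1))V/\mathrm E\,\Xi$.

The constant scheme $F_\lambda\equiv\sigma$ has value at least $\sigma^r$, so $w^{ALG}=\Omega(\sigma^r)$. Consequently the error $\sigma^{3r}$ is negligible, and the case $V<\sigma^{2r}$ is trivial. Lemma 3 now gives (a) and (b). ■

# 4 A Reduction from Small-Set Expansion

Let $H$ be the normalized adjacency operator of a regular graph on a set $U$. Norms, inner products and the measure $\mu(\cdot)$ refer to the uniform distribution on $U$.

**SSEH** [17]. *For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.*

- *YES: some $T\subset U$ with $\mu(T)=\delta$ has $\langle1_T,H1_T\rangle\ge(1-\eta)\delta$.*
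- *NO: every $T\subset U$ with $\mu(T)=\delta$ has $\langle1_T,H1_T\rangle\le\eta\delta$.*

A *template* has finitely many types $\tau$, with intensities $\lambda_\tau>0$ and masses $m_\tau>0$, where $\sum m_\tau=1$. It also has finitely many weighted constraints $e$. Each has a predicate, an $r$-tuple of types $(\tau_1,\dots,\tau_r)$, and a finite measure $\nu_e$ on the non-empty subsets of $[r]$. We require that $\nu_e\{Y:j\in Y\}=\lambda_{\tau_j}$, and that every singleton has positive measure.

A constraint of the template determines two objects.

- Its *Poisson pattern* is obtained by taking, independently for each $Y$, a Poisson number of copies of $Y$ with mean $\nu_e(Y)$, and forming the union.
- Its *correlation matrix* has entries $\nu_e\{Y:j,l\in Y\}/\sqrt{\lambda_{\tau_j}\lambda_{\tau_l}}$. It is positive definite because of the singletons.

Schemes and their values $V(F)$ are defined as before, using these matrices.

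**Proposition 2** *Assume SSEH, and fix a template and $\epsilon_0>0$. It is NP-hard to distinguish the following two cases, on instances with the predicates of the template. The number $n$ of variables may be required to be a multiple of any fixed integer.*

- *YES: there is a set $S$ with $\big||S|/n-\sum_\tau m_\tau(1-\exp(-\lambda_\tau))\big|\le\epsilon_0$. On the constraints arising from each $e$, its pattern is within total variation distance $\epsilon_0$ of the Poisson pattern of $e$.*
- *NO: for every set $S$ there is a scheme $F$ with $\big||S|/n-\sum_\tau m_\tau t_\tau\big|\le\epsilon_0$ and $w(S)\le V(F)+\epsilon_0$.*

The proof uses the invariance principle [12], in the vector-valued form of [13, 11], as follows. For a function $g$ on a $q$-biased cube, let
$$\mathrm{Inf}_s(g)=q(1-q)\,\mathrm E\big(g|_{x_s=1}-g|_{x_s=0}\big)^2 .$$
Let $T_{1-\xi}$ be the operator that resamples each bit with probability $\xi$.

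**Invariance principle.** *Fix a distribution $\pi$ on $\{0,1\}^r$ with non-constant marginals and correlation matrix $K$, and fix $\xi,\epsilon_1>0$. There is $\kappa>0$ such that the following holds for all $N$. Let $g_1,\dots,g_r:\{0,1\}^N\to[0,1]$ have all influences at most $\kappa$. Write $T_{1-\xi}g_j$ as a multilinear polynomial in the standardized bits, and let $F_j:\mathbb R^N\to[0,1]$ be its truncation to $[0,1]$. Then the vectors $(T_{1-\xi}g_j(x_j))_j$ under $\pi^N$ and $(F_j(G_j))_j$ under covariance $K\otimes I_N$ give expectations within $\epsilon_1$ for every 1-Lipschitz test function.*

**Proof of Proposition 2.** We choose, in this order, a large number $M$, small numbers $\xi$, $\zeta$ and $\eta$, and the $\delta$ given by SSEH. Put
$$N=\lceil M/\delta\rceil,\qquad N'=\lceil\xi N\rceil,\qquad q_\tau=\lambda_\tau/M\le1/2 .$$

*Construction.* A variable is a pair $(\tau,A)$, where $A$ is a multiset of points of $U$. Its weight is $m_\tau$ times the probability of obtaining $A$ from $N+N'$ independent slots, each holding a uniform point with probability $q_\tau$ and empty otherwise.

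To generate a constraint, choose $e$ according to its weight and proceed as follows.

1. For each *shared* slot $s\le N$, choose a uniform point $a_s\in U$ and a set $Y_s\subset[r]$. Each non-empty $Y$ has probability $\nu_e(Y)/M$. Put $x_j(s)=1$ if $j\in Y_s$, and $x_j(s)=0$ otherwise.
2. Resample each bit $x_j(s)$ from its marginal, independently with probability $\xi$.
3. For each $j$ and $s$ with $x_j(s)=1$, put an independent random neighbor of $a_s$ into $A_j$.
4. Add to each $A_j$ the contents of $N'$ independent *private* slots.

Impose $\psi_e$ on $(\tau_1,A_1),\dots,(\tau_r,A_r)$. By regularity, each $A_j$ has the distribution that defines the variable weights.

Finally, replace each variable by a large number of copies, nearly proportional to its weight. Spread each constraint uniformly over the tuples of distinct copies, approximate the constraint weights by rationals, and add a few isolated variables for divisibility. The result has polynomial size. A set $S$ of copies defines functions $f_\tau(A)\in[0,1]$, the fractions of copies chosen. Up to an arbitrarily small error, $|S|/n=\sum m_\tau\mathrm Ef_\tau$, and $w(S)$ is the value obtained by selecting each queried variable independently with probability $f_\tau(A)$.

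*The YES case.* Let $S$ consist of the variables whose multiset meets $T$. Count, for each non-empty $Y$, the shared slots with $a_s\in T$ and $Y_s=Y$. These counts are within total variation distance $O(1/M)$ of independent Poisson variables with means $\nu_e(Y)$.

The pattern of $S$ is the union of these sets unless one of three events occurs. A bit of a slot with $a_s\in T$ may change in step 2, a move in step 3 may enter or leave $T$, or a private slot may hold a point of $T$. Together they have probability $O(\xi+\eta+1/M)$, with a constant depending only on the template. This gives the claim on patterns. Also, a multiset of type $\tau$ misses $T$ with probability $(1-q_\tau\delta)^{N+N'}=\exp(-\lambda_\tau)+O(\xi+1/M)$, which gives the claim on $|S|$.

*The NO case.* We may assume that $|U|$ is large. Then every $h:U\to[0,1]$ with mean at most $D\delta$, where $D\ge1$, satisfies
$$\langle h,Hh\rangle\le2\eta D^2\delta .\tag{5}$$
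Indeed, divide $h$ by $D$, raise it to mean $\delta$, and round it independently to a set. After the division, neither step decreases the expected quadratic form. Correcting the measure to exactly $\delta$ changes the form by at most $2|U|^{-1/2}\le\eta\delta$ in expectation.

Fix $S$. For $\mathbf a=(a_1,\dots,a_N)$ and $x\in\{0,1\}^N$, let $g_{\tau,\mathbf a}(x)$ be the expectation of $f_\tau$ on the multiset produced by steps 3 and 4. We show that these functions have small influences for most $\mathbf a$.

Fix a shared slot $s$, and fix the entries of $\mathbf a$ and $x$ in the other shared slots. Let $A$ be the random multiset contributed by all slots other than $s$, and put
$$d(a)=\mathrm E\big[f_\tau(A+\{a\})-f_\tau(A)\big]\in[-1,1].$$
Changing $x(s)$ from $0$ to $1$ changes $g_{\tau,\mathbf a}$ by $(Hd)(a_s)$.

Now average $f_\tau$ over the moves in the other shared slots. This gives a symmetric function of $N'+1$ independent, identically distributed slots, namely slot $s$ and the private slots. Its first-order components are orthogonal, and each has variance at least $q_\tau(1-q_\tau)\|d\|_2^2$. Its total variance is at most $1/4$. Hence
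$$\|d\|_2^2\le C_0\delta,\qquad C_0=1/(2\xi\min_\tau\lambda_\tau).$$

Let $P=\{|d|>\zeta/2\}$ and $P'=\{|Hd|>\zeta\}$. Both have measure at most $D\delta$, where $D=\max\{1,4C_0/\zeta^2\}$. On $P'$ we have $H1_P\ge\zeta/2$. Applying (5) to $h=(1_P+1_{P'})/2$ gives
$$\tfrac\zeta2\,\mu(P')\le\langle1_{P'},H1_P\rangle\le2\langle h,Hh\rangle\le4\eta D^2\delta .$$
Therefore $\|Hd\|_3^3\le\zeta\|d\|_2^2+\mu(P')\le(\zeta C_0+8\eta D^2/\zeta)\delta$. Summing over the slots,
$$\mathrm E_{\mathbf a}\sum_{s}\mathrm{Inf}_s(g_{\tau,\mathbf a})^{3/2}\le(M+1)(\zeta C_0+8\eta D^2/\zeta).\tag{6}$$
The distribution of the bits in one slot does not depend on $\zeta$, $\eta$ or $\delta$, so neither does the threshold $\kappa$ of the invariance principle. Choosing $\zeta$ and then $\eta$ small in (6), we make all influences at most $\kappa$, except for an arbitrarily small fraction of the vectors $\mathbf a$.

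The means are concentrated as well. The maximal correlation between $a_s$ and a copy that is erased with probability $1-q_\tau$ is at most $\sqrt{q_\tau}$, and maximal correlation tensorizes [21]. So $\mathrm E_x\,g_{\tau,\mathbf a}(x)$ has mean $\mathrm Ef_\tau$ and variance at most $q_\tau/4$, which is small for large $M$.

Values lie in $[0,1]$. We can therefore fix an $\mathbf a$ for which all influences are small, all means are close to $\mathrm Ef_\tau$, and the conditional value is at least $w(S)$ minus a small error. Given $\mathbf a$ and the bits of step 1, the $r$ queried variables are selected independently, with probabilities $T_{1-\xi}g_{\tau_j,\mathbf a}(x_j)$.

The invariance principle now yields a scheme with nearly the same means and value. Each $F_\tau$ depends only on $g_{\tau,\mathbf a}$ and $q_\tau$, so one scheme serves all constraints. The correlation matrix of the bits differs from that of the template by $O(1/M)$. By Lemma 1(a), this changes the value by $O(1/M)$. ■

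# 5 The Order of the Performance Ratio

For a critical pair $(\psi,Y)$, define
$$A(\psi,Y)=\max_{0\le x\le1}\ \min_{Z\in\psi:\ |Z\cap Y|\ne1}\big\{|Z\setminus Y|+x(|Z\cap Y|-1)\big\},$$
$$B(\psi,Y)=\min_{Z\in\psi:\ |Z\cap Y|=1}|Z\setminus Y|,$$
where an empty minimum is $\infty$. Every $Z\in\psi$ other than $Y$ has $|Z\setminus Y|\ge1$. Thus $B\ge1$, and a small positive $x$ shows that $A>0$. Taking $Z=Y$ gives $A\le r-1$. Put
$$\omega(\sigma)=\min_{(\psi,Y)}\big\{\sigma^{A}L+\sigma^{B}\big\},\qquad a=\max_{(\psi,Y)}\min\{A,B\},\qquad\gamma=\frac a{2r}.$$
Then $\omega$ has order $\sigma^a$ or $\sigma^aL$. Some examples follow.

| Predicate | Order of $\omega$ |
|---|---|
| $y_1\wedge y_2$ (DSP) | $\sigma L$ |
| $y_1\wedge\dots\wedge y_r$ | $\sigma^{r-1}L$ |
| $(y_1\wedge y_2)\vee y_3$ | $\sigma^{1/2}L$ |
| $(y_1\wedge y_2\wedge y_3)\vee(y_1\wedge y_4)$ | $\sigma$ |

**Theorem 1** *Let $\sigma$ be sufficiently small. If $\Psi$ has no critical pair, then $R(\sigma)=\Omega(1)$. Otherwise $R(\sigma)=\Omega(\omega(\sigma))$, and under SSEH it is NP-hard to approximate MAX-CSP$(\Psi,\sigma)$ within $C\omega(\sigma)$, where $C$ depends only on $\Psi$.*

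One explicit scheme suffices for the lower bound. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The *threshold scheme* has $d=1$ and
$$F_\lambda(g)=\tfrac12\cdot1\{\Phi(g)\le s_\lambda\},\qquad s_\lambda=\tfrac12\max\{\lambda,\sigma\}.$$
It satisfies $\sum t_i\le k$. Fix a constraint $e$ and index its variables by their positions. Let
$$J_Z=\Pr\big(\Phi(G_j)\le s_j\text{ for all }j\in Z\big).$$
The threshold scheme produces the pattern $Z$ with probability at least $2^{-r}J_Z$. The correlations are non-negative, so Slepian's inequality gives
$$J_Z\ge\prod_{j\in Z}s_j .\tag{7}$$

**Lemma 4** *Suppose that $\nu_e\{Y':Y'\supset Y\}\ge p$, where $0<p\le\sigma^\gamma$. Then every $Z$ with $v=|Z\cap Y|\ne1$ satisfies*
$$J_Z=\Omega\big(\sigma^{|Z\setminus Y|}\max\{\sigma,pL\}^v\big).$$

**Proof.** For $v=0$ use (7). For $v\ge2$, let $j,l\in Z\cap Y$ have the two smallest values of $s$, and put $\bar s=\sqrt{s_js_l}$. By Slepian's inequality,
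$$J_Z\ge(\sigma/2)^{|Z\setminus Y|}\,\bar s^{\,v-2}J_{\{j,l\}} .$$
If $\bar s\ge\max\{\sigma,pL\}/2$, the bound $J_{\{j,l\}}\ge\bar s^2$ finishes the proof.

Otherwise $\bar s<pL/2$. Since $s_j,s_l\ge p/2$, both lie in $[\sigma/2,\sigma^\gamma L^2]$, and their ratio is at most $L^2$. So $z=\Phi^{-1}(s_j)$ and $z'=\Phi^{-1}(s_l)$ are negative, with $zz'=\Omega(L)$ and $z/z'=1+o(1)$.

The derivative of $J_{\{j,l\}}$ with respect to the correlation $\rho$ is the bivariate normal density at $(z,z')$. For $0\le\rho\le1/2$ this density is at least $\phi(z)\phi(z')\exp(\rho zz'/4)$. Integrate up to $Q_{jl}/2$ and use $\phi(z)\ge|z|\Phi(z)$. This gives
$$J_{\{j,l\}}\ge4\bar s^2\big(\exp(Q_{jl}zz'/8)-1\big)=\Omega\big(\bar s^2(Q_{jl}L)^v\big).$$
Finally, $Q_{jl}\ge p/\sqrt{\lambda_j\lambda_l}\ge p/(2\bar s)$. ■

**Proof of Theorem 1.** *Lower bound.* Let $Y'\in\psi_e$ have $p=\nu_e(Y')>0$, and let $Y\subset Y'$ be a minimal member of $\psi_e$. If $|Y|\le1$, then $J_Y\ge p/2$. Otherwise $(\psi_e,Y)$ is critical, and there are two cases.

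**Case 1.** $p>\sigma^\gamma$. By (7), $J_Y\ge(p/2)^r=\Omega(p\sigma^{a/2})=\Omega(p\omega)$.

**Case 2.** $p\le\sigma^\gamma$. Write $\max\{\sigma,pL\}=\sigma^x$, with $0\le x\le1$. Lemma 4 and the definition of $A$ give a $Z\in\psi_e$ with $J_Z=\Omega(\sigma^{x+A})=\Omega(pL\sigma^A)$. If $B<\infty$, then (7) gives a $Z\in\psi_e$ with $J_Z=\Omega(p\sigma^B)$. The better of the two is $\Omega(p\omega)$.

Thus the threshold scheme satisfies $e$ with probability $\Omega(\omega\,\nu_e(\psi_e))$, or $\Omega(\nu_e(\psi_e))$ if there is no critical pair. Now apply (2) and Proposition 1(a).

*Hardness.* Take any critical pair and an $x$ attaining $A$. Then $x>0$; put $u=\sigma^x$. Let $\rho=1/L$ if $A\le B$, and $\rho=\min\{1/2,(A-B)/r^2\}$ otherwise.

The template has two types. The first has intensity $u$ and mass $\sigma/(2u)$. The second has intensity $\sigma/2$ and the remaining mass. There is one constraint, with predicate $\psi$, using the first type on $Y$ and the second elsewhere. Put $\nu(Y)=\rho u$, and place the remaining intensity on singletons. Apply Proposition 2 with a sufficiently small $\epsilon_0$.

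In the YES case the density is at most $\sigma$, and the pattern $Y$ has probability at least $\rho u/2$. By Lemma 2 the optimum is $\Omega(\rho u)$.

In the NO case, a scheme corresponding to a $k$-set has means at most $3u$ and $3\sigma$ on the two types. Let $Z\in\psi$ and $v=|Z\cap Y|$. If $v=1$, the Gaussian vectors in $Z$ are independent, and the pattern $Z$ has probability $O(u\sigma^B)$. If $v\ne1$, then (3) with $p=1+r\rho$ bounds this probability by
$$O\big(\sigma^{-r^2\rho}\,\sigma^{|Z\setminus Y|}u^v\big)=O\big(u\,\sigma^{A-r^2\rho}\big).$$
The ratio between the two cases is $O\big((\sigma^{A-r^2\rho}+\sigma^B)/\rho\big)$. By the choice of $\rho$, this is $O(\sigma^AL+\sigma^B)$. ■

# 6 Asymptotic Optimality of the SDP-CSP Algorithm

We now come to the main result.

**Theorem 2** *Assume SSEH, and suppose that $\Psi$ has a critical pair. Then, as $\sigma\to0$, it is NP-hard to approximate MAX-CSP$(\Psi,\sigma)$ within $(1+o(1))R(\sigma)$.*

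A Poisson pattern is close to a single sample of $\nu_e$ only when the intensities are small. So the proof first removes the variables of large type.

**Proof.** If $R(\sigma)>\sigma^{3a/4}/2$, Theorem 1 already gives the claim. Otherwise fix an instance with
$$w^{ALG}\le(1+\epsilon)R(\sigma)\,w^{SDP}\le\sigma^{3a/4}w^{SDP}.\tag{8}$$
Call a type *sparse* if $\lambda\le\beta$, and *dense* otherwise. By (2), at most $k/\beta$ variables are dense. Call $Y\in\psi_e$ *useful* if it contains a position whose type is at most $\sigma^\gamma$. The useful sets of a constraint have total $\nu_e$-measure at most $r\sigma^\gamma$.

*Useful sets carry the SDP value.* If some $Y\in\psi_e$ is not useful, then by (7) the threshold scheme satisfies $e$ with probability $\Omega(\sigma^{r\gamma})=\Omega(\sigma^{a/2})$. By Proposition 1(a) and (8), such constraints have total weight $O(\sigma^{a/4})w^{SDP}$. Hence
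$$\sum_ew_e\sum_{Y\text{ useful}}\nu_e(Y)\ge(1-o(1))\,w^{SDP}.\tag{9}$$

*The template.* Keep all sparse types of $\Lambda$, and add a type $*$ of intensity $\lambda_*=\sigma^{\gamma/2}$. Keep the constraints, giving type $*$ to every dense position.

Define $\nu'_e$ from $\nu_e$ as follows. Leave the useful sets unchanged, delete the dense positions from every other set, and discard the empty set. Then add singletons at the dense positions to raise their intensity to $\lambda_*$; this is possible because $r\sigma^\gamma<\lambda_*$. All singletons have positive measure, at the sparse positions because of the smoothing. The correlations among sparse positions are still those of $Q$.

Let $n_\tau$ be the number of variables of type $\tau$, with $n_*=0$. Take $m_\tau$ proportional to
$$\frac{n_\tau}n+\frac{\epsilon^2\sigma}{|\Lambda|\,\lambda_\tau}.\tag{10}$$
These numbers sum to $1\pm O(\epsilon)$, and $\sum m_\tau\lambda_\tau\le(1+O(\epsilon))\sigma$. Apply Proposition 2 with $\epsilon_0=\sigma^{3r}$. This error is negligible, since $w^{SDP}\ge w^{ALG}=\Omega(\sigma^r)$.

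*The YES case.* The total measure of $\nu'_e$ is at most $r\beta$. So the Poisson pattern equals a given useful set $Y$ with probability at least $\exp(-r\beta)\nu_e(Y)$. The planted set has density at most $(1+O(\epsilon))\sigma$. By (9) and Lemma 2, the optimum is at least $(1-o(1))w^{SDP}$.

*The NO case.* Let $F$ be a scheme for the template with $\sum m_\tau t_\tau\le\sigma+\epsilon_0$. The two terms of (10) give
$$\sum_\tau n_\tau t_\tau\le(1+O(\epsilon))k,\qquad t_\tau=O(\lambda_\tau|\Lambda|/\epsilon^2)\le\lambda_\tau L^2 .$$
In particular, all $t_\tau\le\sqrt\beta$, and $t_*\le\sigma^{\gamma/3}$. Write $V(F)=V_0+V_1$, where $V_0$ comes from the satisfying patterns that contain no dense position.

On the original instance, consider the scheme that equals $F$ on sparse types and $0$ on dense types. Its value is at least $V_0$. By Proposition 1(b),
$$V_0\le(1+o(1))\,w^{ALG}.$$

To bound $V_1$, let $Z\in\psi_e$ contain a dense position $j$. Let $\Pi_Z$ be the product of $F_{\tau_l}(G_l)$ over the sparse positions $l\in Z$. For any sparse position $l$, the sets containing both $j$ and $l$ have $\nu'_e$-measure at most $\min\{r\sigma^\gamma,\lambda_{\tau_l}\}$. So the correlation of $j$ and $l$ is at most $\sqrt r\,\sigma^{\gamma/4}$.

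The correlation matrix of the sparse positions is $\succeq\epsilon I$. Therefore (3) applies to $G_j$ and the block of sparse vectors, with $p=1+r\sigma^{\gamma/4}/\sqrt\epsilon=1+o(1/L)$. It gives
$$\mathrm E[\Pi_ZF_*(G_j)]\le\big((\mathrm E\,\Pi_Z+\sigma^{3r})\,\sigma^{\gamma/3}\big)^{1/p}\le2\sigma^{\gamma/3}\big(\mathrm E\,\Pi_Z+\sigma^{3r}\big).$$

On the original instance, now consider the scheme that equals $F/2$ on sparse types and the constant $\beta/2$ on dense types. It has $\sum t_i\le2k$, and it produces the pattern $Z$ with probability at least $(\beta/2)^r\,\mathrm E\,\Pi_Z$. By Proposition 1(a),
$$\sum_ew_e\sum_{Z\in\psi_e}\mathrm E\,\Pi_Z=O(\beta^{-r}w^{ALG}).$$
Since $\beta=\sigma^{o(1)}$, we obtain
$$V_1=O\big(\sigma^{\gamma/3}\beta^{-r}w^{ALG}+\sigma^{3r}\big)=o(w^{ALG}).$$

So the optimum in the NO case is at most $(1+o(1))w^{ALG}$. With (8), this completes the proof. ■

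**Corollary 1** *Assume SSEH and $P\ne NP$, and suppose that $\Psi$ has a critical pair. As $\sigma\to0$, the following three quantities agree up to a factor $1+o(1)$: the ratio $R(\sigma)$, the integrality ratio of (1), and the best ratio within which the optimum can be estimated in deterministic polynomial time.*

**Proof.** The first is at most the second, and solving (1) shows that the second is at most the third. Theorem 2 bounds the third by $(1+o(1))R(\sigma)$. ■

# 7 Approximation of DSP and MNC at Fixed Density

For $0<\sigma<1$ and $0<\rho<1$, let $\bar\sigma=\max\{\sigma,1-\sigma\}$ and $z=\Phi^{-1}(\sigma)$, and put
$$p_\rho=\bar\sigma-\bar\sigma^{\,2-\rho},\qquad g_\rho=\frac1\pi\int_0^{\sqrt{(1-\rho)/(1+\rho)}}\frac{\exp(-z^2(1+x^2)/2)}{1+x^2}\,dx .$$
By Owen's formula, $g_\rho=\Pr(G\le z<G')$ for $\rho$-correlated standard normal variables $G,G'$.

**Theorem 3** *Assume SSEH. For every rational $\sigma\in(0,1)$ and every $\rho\in(0,1)$, it is NP-hard to approximate DSP and MNC with $k=\sigma n$ within any constant greater than*
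$$\frac{\sigma-g_\rho}{\sigma-p_\rho}\qquad\text{and}\qquad\frac{1-2g_\rho}{1-2p_\rho},$$
*respectively.*

**Proof.** Use one type, of intensity $\lambda=\ln(1/\bar\sigma)$, and one constraint with
$$\nu(\{1,2\})=\rho\lambda,\qquad\nu(\{1\})=\nu(\{2\})=(1-\rho)\lambda .$$
Its correlation is $\rho$. The Poisson pattern misses a given position with probability $\bar\sigma$, and misses both with probability $\bar\sigma^{2-\rho}$.

In the YES case take the planted set if $\sigma\le1/2$, and its complement otherwise. Its density is within $\epsilon_0$ of $\sigma$, so random size adjusting costs $O(\epsilon_0)$. Up to this error, the induced weight is $\sigma-p_\rho$ and the uncut weight is $1-2p_\rho$.

In the NO case, Borell's inequality [3] states that a half-space maximizes $\mathrm E[F(G)F(G')]$ among all $F:\mathbb R^d\to[0,1]$ of a given mean. So the induced weight of a $k$-set is at most $\sigma-g_\rho+O(\epsilon_0)$. A scheme of mean $t$ has uncut weight $1-2t+2\,\mathrm E[F(G)F(G')]$, which is at most $1-2g_\rho+O(\epsilon_0)$. ■

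Table 1 lists the resulting bounds, rounded up. The values of $\rho$ are not optimized, and $\rho=0.8$ is used throughout for MNC.

| $\sigma=k/n$ | $\rho$ for DSP | DSP | MNC |
|---|---|---|---|
| 0.1 | 0.4 | 0.595 | 0.949 |
| 0.2 | 0.6 | 0.754 | 0.923 |
| 0.3 | 0.7 | 0.833 | 0.911 |
| 0.4 | 0.8 | 0.881 | 0.908 |
| 0.5 | 0.8 | 0.914 | 0.914 |
| 0.6 | 0.8 | 0.925 | 0.908 |
| 0.7 | 0.8 | 0.938 | 0.911 |
| 0.8 | 0.8 | 0.953 | 0.923 |
| 0.9 | 0.8 | 0.972 | 0.949 |

Table 1: Performance ratios that are NP-hard to achieve, assuming SSEH

# 8 Final Remarks

The list $\mathcal L$ comes from a compactness argument, and we give no bound on its size. It is needed only for the sharp constant in Theorem 2. The order in Theorem 1 is attained by the threshold scheme alone.

Theorem 2 concerns the limit $\sigma\to0$, and it does not cover MC, MNC or MVC, which have no critical pair. At a fixed density our reduction loses something, because a multiset can contain two planted points. For MNC at $k=n/2$ this leaves the threshold between $0.8776$ and $0.914$, assuming SSEH. Closing such gaps remains open.

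# References

[1] P. Austrin, S. Benabbas and K. Georgiou, "Better balance by being biased: a 0.8776-approximation for Max Bisection," in *24th SODA* (2013).

[2] P. Austrin and A. Stanković, "Global cardinality constraints make approximating some Max-2-CSPs harder," in *APPROX/RANDOM* (2019).

[3] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete* 70 (1985) 1–13.

[4] J. Brakensiek, N. Huang, A. Potechin and U. Zwick, "MAX BISECTION might be harder to approximate than MAX CUT," arXiv:2512.04951.

[5] W.-K. Chen, N. Dafnis and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Advances in Mathematics* 280 (2015) 643–689.

[6] U. Feige and M. Langberg, "Approximation algorithms for maximization problems arising in graph partitioning," *J. Algorithms* 41 (2001) 174–211.

[7] A. Frieze and M. Jerrum, "Improved approximation algorithms for max $k$-cut and max bisection," *Algorithmica* 18 (1997) 67–81.

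[8] S. Ghoshal and E. Lee, "A characterization of approximability for biased CSPs," in *54th STOC* (2022).

[9] S. Ghoshal and E. Lee, "On lifting integrality gaps to SSEH hardness for globally constrained CSPs," in *64th FOCS* (2023); arXiv:2308.09667.

[10] Q. Han, Y. Ye and J. Zhang, "An improved rounding method and semidefinite programming relaxation for graph partition," *Mathematical Programming* 92 (2002) 509–535.

[11] M. Isaksson and E. Mossel, "Maximally stable Gaussian partitions with discrete applications," *Israel J. Math.* 189 (2012) 347–396.

[12] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Annals of Mathematics* 171 (2010) 295–341.

[13] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.* 19 (2010) 1713–1756.

[14] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, September 2026.

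[15] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *40th STOC* (2008).

[16] P. Raghavendra and D. Steurer, "How to round any CSP," in *50th FOCS* (2009).

[17] P. Raghavendra and D. Steurer, "Graph expansion and the Unique Games Conjecture," in *42nd STOC* (2010).

[18] P. Raghavendra, D. Steurer and M. Tulsiani, "Reductions between expansion problems," in *27th CCC* (2012).

[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *23rd SODA* (2012).

[20] C. Wu, D. Du and D. Xu, "An improved semidefinite programming hierarchies rounding approximation algorithm for maximum graph bisection problems," *J. Combinatorial Optimization* 29 (2015) 53–66.

[21] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Applied Mathematics* 28 (1975) 100–113.
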